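# HIDDEN CONVEXITY AND OPTIMAL APPROXIMATION OF THE MINTY GAP FUNCTION FOR MONOTONE POLYNOMIAL AND SMOOTH OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Evaluating the gap function of Minty variational inequality requires the global solution of a nonconcave maximization problem. For a polynomial operator of degree $k$ that is monotone on $\mathbb R^n$, we prove that one auxiliary monotone variational inequality solves this problem within a factor $O(k^2)$, independent of the dimension, the coefficients and the compact convex feasible set. On rational polytopes the method runs in polynomial time, up to an additive error $\epsilon$. For large $k$, achieving a small multiple of $k^2$ is NP-hard. For analytic and for $C^p$ operators, monotone near the feasible set and with given bounds, we obtain factors of order $\log^2(1/\epsilon)$ and $\epsilon^{-1/p}$. The first is optimal unless P = NP, and the second is optimal for black-box methods in high dimension.

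**Key words:** Minty variational inequality, gap function, monotone operator, hidden convexity, approximation algorithms.

## 1 INTRODUCTION

Gap functions turn a variational inequality into an extremum problem and measure how far a point is from solving it. Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $F$ be continuous and monotone. Then the problem

$$\text{find } x^*\in K \text{ s.t. } \langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K,\tag{VI}$$

has the same solutions as the problem of Minty (1962):

$$\text{find } x^*\in K \text{ s.t. } \langle F(y),x^*-y\rangle\le0,\quad\forall y\in K.\tag{VI*}$$

The natural gap function for VI\* is the optimal value of the subproblem

$$h(x):=\max_{y\in K}\ \langle F(y),x-y\rangle. \qquad\qquad P(x)$$

It is convex, non-negative on $K$, and vanishes on $K$ exactly at the solutions. It is the usual accuracy measure for monotone problems (Nemirovski (2004)), and it is a section of the function of Fitzpatrick (1988).

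The drawback of $h$ is that the objective of $P(x)$ need not be concave. Mastroeni (2005) develops descent methods for a regularized version of $h$ by assuming that the objective is strictly quasi-concave, and gives affine operators as the example. He also asks how the gap functions for VI\* are related to those for VI, such as the ones of Fukushima (1992) and Zhu et al (1994), whose subproblems are concave.

Later work has mostly avoided $P(x)$. Accuracy certificates (Nemirovski et al (2010)) bound $h$ at points constructed by the algorithm itself. The conic reformulations of Juditsky et al (2022) require a suitable representation of $F$ to be supplied. Anagnostides et al (2025) solve Lipschitz instances of VI in polynomial time whenever VI\* is solvable, without evaluating $h$. In experiments, $P(x)$ is still handed to a local solver (Greenberg et al (2026)). At a prescribed point, the standard general tool is the square-root comparison between the gaps of VI and VI\* for Lipschitz operators (see Monteiro et al (2010)).

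We determine how well $P(x)$ can be solved without any concavity assumption. We call $y\in K$ an **$(\alpha,\epsilon)$-solution** of $P(x)$ iff

$$h(x)\le\alpha\,\langle F(y),x-y\rangle+\epsilon .$$

Since $\langle F(y),x-y\rangle\le h(x)$, such a point estimates $h(x)$ from both sides. The square-root comparison corresponds to $\alpha=O(1/\epsilon)$. For operators that are monotone on $\mathbb R^n$, our results are as follows.

| Operator | Factor $\alpha$ achieved | A sufficiently small multiple of it |
|---|---|---|
| polynomial of degree $k$ | $O(k^2)$ | is NP-hard for large $k$ |
| analytic, with fixed radius and bound | $O(\log^2(1/\epsilon))$ | is NP-hard for small $\epsilon$ |
| $C^p$, with fixed $p$ and derivative bounds | $O(\epsilon^{-1/p})$ | needs $\exp(\Omega(n\epsilon^{2/p}))$ queries for small $\epsilon$ and large $n$ |

The upper bounds hold also when $F$ is monotone only on a neighbourhood of $K$, with a factor that depends on its relative width. Some monotonicity outside $K$ is necessary unless P = NP (Remark 4.2). To our knowledge, no dimension-free factor was known even for monotone cubic operators.

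The objective of $P(x)$ does not change if we subtract from $F$ the skew-symmetric part of its linearization at $x$. We show that, after this subtraction, an average of the operator along rays from $x$ behaves like a subgradient of a convex function. The resulting inequality resembles the angle-boundedness of Brezis et al (1975), which here is derived and not assumed. Averaging along rays has a precedent in the non-oblivious local search of Filmus et al (2014).

Section 2 proves this inequality and deduces a comparison between the two classes of gap functions. Section 3 contains the algorithm, Section 4 the lower bounds, and Section 5 some applications. The known theorems that we use are stated in the Appendix.

We fix some notation. Norms are Euclidean, $\nabla F$ is the Jacobian, and $T_m$ is the Chebyshev polynomial of degree $m$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The operator $F$ is monotone on a set, convex or not, iff $\langle F(y)-F(z),y-z\rangle\ge0$ for all $y,z$ in that set. For $x\in K$ and $0<\rho\le1$ we put

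$$K(x,\rho):=\{x+s(y-x):\ y\in K,\ -\rho\le s\le1\}.$$

This set contains $K$, and its points are within distance $\rho\operatorname{diam}K$ of $K$.

## 2 A CONVEXITY PROPERTY OF THE MINTY SUBPROBLEM

Fix an integer $k\ge1$ and a number $\eta\ge0$. We will assume that

1. $K$ is compact and convex, $x\in K$, and $D:=K-x$;
2. $F$ is continuously differentiable near $K(x,k^{-2})$ and monotone on this set;
3. for all $d,e\in D$ there is a polynomial $\pi$ of degree at most $k$ such that
$$|\langle F(x+sd),e\rangle-\pi(s)|\le\eta|s|,\qquad -k^{-2}\le s\le1 .$$

A polynomial operator of degree at most $k$ fulfils hypothesis 3 with $\eta=0$.

Let $S:=\frac12(\nabla F(x)-\nabla F(x)^T)$, and define

$$R(d):=F(x+d)-F(x)-Sd,\qquad q(d):=\langle R(d),d\rangle .$$

Then $R$ is monotone, $R(0)=0$, and $\nabla R(0)$ is symmetric. Moreover $q\ge0$ and

$$\langle F(y),x-y\rangle=-\langle F(x),d\rangle-q(d),\qquad y=x+d.\tag{2.1}$$

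Let $J$ be the integer with $16k^2\le2^J<32k^2$. Put $\theta:=2^{-J}$, $s_j:=2^j\theta$, and

$$B(d):=\sum_{j=0}^J4^{-j}R(s_jd),\qquad N(d):=\langle B(d),d\rangle .\tag{2.2}$$

The operator $B$ is monotone on $D$, and $N\ge0$. We will use the constants

$$\kappa:=2^{18},\qquad \sigma:=\frac{\theta}{2^{10}\kappa},\qquad \lambda:=\frac{2\kappa}{\sigma}.\tag{2.3}$$

Thus $1\le\lambda\le C_0k^2$, where $C_0:=2^{52}$. No attempt is made to optimize these numbers.

**Lemma 2.1** *Let $f:[-\theta,1]\to\mathbb R$ be uniformly within $\eta$ of a polynomial of degree at most $k$. If $|f(s)|\le M(s/\theta)^2$ on $[\theta,1]$, then $|f|\le120(M+\eta)$ on $[-\theta,\theta]$.*

**Proof:** Write the polynomial as $\pi(t)$, with $t=s/\theta$, and let $M':=M+\eta$. Then $|\pi(t)|\le M't^2$ on $[1,1/\theta]$. Interpolation at $1$ and $2$ gives a polynomial $\tilde\pi$ such that

$$\pi(t)=\pi(1)(2-t)+\pi(2)(t-1)+(t-1)(t-2)\tilde\pi(t).$$

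For $3\le t\le1/\theta$ we have

$$|\tilde\pi(t)|\le M'\frac{t^2+5t-6}{(t-1)(t-2)}=M'\frac{t+6}{t-2}\le9M'.$$

This interval has length at least $13k^2$, and every point of $[-1,1]$ is within distance $4$ of it. Since

$$T_k\Big(1+\frac8{13k^2}\Big)\le\cosh\sqrt{16/13}<2,$$

Theorem 7.1 gives $|\tilde\pi|\le18M'$ on $[-1,1]$. On that interval, therefore, $|\pi|\le(3+8+108)M'$ and $|f|\le120M'$. □

The next result is the basis of all our upper bounds.

**Proposition 2.1** *Suppose that the hypotheses 1–3 hold. Then, for all $d,e\in D$,*

$$q(sd)\le120\,s^2\Big(\frac{4N(d)}\theta+\eta\Big),\qquad|s|\le\theta,\tag{2.4}$$

$$\langle B(d),e\rangle\le\kappa\,\big(N(d)+q(e)+\theta\eta\big).\tag{2.5}$$

**Proof:** On $[-\theta,1]$ consider the functions

$$u(s):=\frac{\langle R(sd),d\rangle}s,\quad v(s):=\frac{\langle R(se),e\rangle}s,\quad a(s):=\frac{\langle R(sd),e\rangle}s,\quad b(s):=\frac{\langle R(se),d\rangle}s,$$

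extended to $s=0$ by continuity. By hypothesis 3, each is within $\eta$ of a polynomial of degree at most $k$. We have $u,v\ge0$, and the symmetry of $\nabla R(0)$ gives $a(0)=b(0)$. Monotonicity at the pair $sd,te$ reads

$$st\,[a(s)+b(t)]\le s^2u(s)+t^2v(t),\qquad s,t\in[-\theta,1].\tag{2.6}$$

Write $N:=N(d)$ and $\Lambda:=(4N+q(e))/\theta+2\eta$.

*Bounds on $u$ and $v$.* The function $su(s)$ is nondecreasing, and $s_ju(s_j)\le4^jN$ by (2.2). For $s\in[\theta,1]$ choose $j$ with $s\le s_j<2s$. We obtain

$$u(s)\le\frac{4N}\theta\cdot\frac s\theta,\qquad s\in[\theta,1].\tag{2.7}$$

Likewise $sv(s)\le v(1)=q(e)$, so $v\le q(e)/\theta$ on $[\theta,1]$. Lemma 2.1 yields

$$u\le120\Big(\frac{4N}\theta+\eta\Big),\qquad v\le120\Big(\frac{q(e)}\theta+\eta\Big)\qquad\text{on }[-\theta,\theta].\tag{2.8}$$

Since $q(sd)=s^2u(s)$, this proves (2.4).

*A bound on $a(-\theta)$.* Take $t=\pm\theta$ in (2.6) and divide by $|st|$. For $s\in[\theta,1]$, (2.7) and (2.8) give

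$$a(s)+b(\theta)\le120\Lambda(s/\theta)^2,\qquad -a(s)-b(-\theta)\le120\Lambda(s/\theta)^2 .$$

For $s=-\theta$ we get

$$-a(-\theta)-b(\theta)\le120\Lambda,\qquad a(-\theta)+b(-\theta)\le120\Lambda .$$

Adding these inequalities in pairs eliminates $b$:

$$|a(s)-a(-\theta)|\le240\Lambda(s/\theta)^2,\qquad s\in[\theta,1].$$

We apply Lemma 2.1 to $a-a(-\theta)$. As $\eta\le\Lambda/2$, it gives $|a(0)-a(-\theta)|\le28860\Lambda$.

Now put $s=t$ in (2.6), divide by $s^2$ and let $s\to0$. Since $a(0)=b(0)$, we find $2a(0)\le u(0)+v(0)\le120\Lambda$. Hence $a(-\theta)\le28920\Lambda$.

*Conclusion.* From (2.6) with $s=-\theta$ and $t=1$,

$$-b(1)\le a(-\theta)+\theta u(-\theta)+q(e)/\theta\le29000\Lambda .$$

From (2.6) with $s=s_j\le1$ and $t=1$,

$$\langle R(s_jd),e\rangle=s_ja(s_j)\le29000\Lambda s_j+s_ju(s_j)+q(e).$$

Multiply by $4^{-j}$ and sum. Since $\sum_j4^{-j}s_j\le2\theta$ and $\sum_j4^{-j}s_ju(s_j)=N$, we obtain

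$$\langle B(d),e\rangle\le58000\,(4N+q(e)+2\theta\eta)+N+\tfrac43q(e),$$

which implies (2.5). □

For polynomial operators it follows that $q$ is convex up to a dilation. Consequently $h$ is equivalent to a gap function of the form used for VI, with a concave subproblem.

**Theorem 2.1** *Let $F$ be a polynomial operator of degree at most $k$, monotone on $\mathbb R^n$. For every $x\in\mathbb R^n$ there is a convex function $G_x:\mathbb R^n\to[0,\infty)$ such that*

$$\lambda\,q(e/\lambda)\le G_x(e)\le q(e),\qquad\forall e\in\mathbb R^n.\tag{2.9}$$

*For every compact convex set $K$ containing $x$,*

$$h(x)\le\max_{y\in K}\big[\langle F(x),x-y\rangle-G_x(y-x)\big]\le C_0k^2\,h(x).\tag{2.10}$$

**Proof:** Proposition 2.1 applies, with $\eta=0$, to all $d,e\in\mathbb R^n$. Define

$$G_x(e):=\sup_{d\in\mathbb R^n}\big[\kappa^{-1}\langle B(d),e\rangle-N(d)\big].$$

This function is convex and non-negative, and $G_x\le q$ by (2.5). The choice $d=e/(2\kappa)$ gives $G_x(e)\ge N(d)$. For this $d$ we have $e/\lambda=\sigma d$, so (2.4) gives

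$$\lambda q(e/\lambda)\le\frac{960\kappa\sigma}{\theta}N(d)\le N(d).$$

This proves (2.9). The first inequality of (2.10) follows from (2.1). For the second, if $e\in D$ then $e/\lambda\in D$, and

$$-\langle F(x),e\rangle-G_x(e)\le\lambda\big[-\langle F(x),e/\lambda\rangle-q(e/\lambda)\big]\le\lambda h(x).\qquad\square$$

## 3 APPROXIMATION METHODS

The function $G_x$ need not be computed. It suffices to solve one variational inequality involving the monotone operator $B$.

**Algorithm 1.**

**Step 1.** Let $x\in K$, $k\ge1$ and $\epsilon>0$ be given. Compute $\nabla F(x)$ and define $B$ by (2.2).

**Step 2.** Find $\bar d\in D$ such that

$$\langle F(x)+\kappa^{-1}B(\bar d),\,e-\bar d\rangle\ge-\frac{\epsilon}{2\kappa},\qquad\forall e\in D.\tag{3.1}$$

**Step 3.** Put $y:=x+\sigma\bar d$. If $\langle F(y),x-y\rangle<0$, replace $y$ by $x$. Return $y$.

**Theorem 3.1** *Suppose that the hypotheses 1–3 hold. Then Algorithm 1 returns a $(C_0k^2,\epsilon+\eta)$-solution of $P(x)$.*

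**Proof:** Put $\epsilon':=\epsilon/(2\kappa)$, $W:=-\langle F(x),\bar d\rangle+\epsilon'$ and $N:=N(\bar d)$. Taking $e=0$ in (3.1), we get $0\le N\le\kappa W$. For any $e\in D$, (3.1) and (2.5) give

$$-\langle F(x),e\rangle\le W-\frac N\kappa+\frac{\langle B(\bar d),e\rangle}\kappa\le W+\Big(1-\frac1\kappa\Big)N+q(e)+\theta\eta .$$

By (2.1), it follows that

$$h(x)\le\kappa W+\theta\eta.\tag{3.2}$$

Let $\psi$ be the objective value of $P(x)$ at $x+\sigma\bar d$. By (2.1), (2.4) and (2.3),

$$\frac\psi\sigma\ge W-\epsilon'-\frac{480\kappa\sigma}{\theta}W-120\sigma\eta\ge\frac W2-\epsilon'-120\sigma\eta .$$

Substituting in (3.2), we obtain

$$h(x)\le\lambda\psi+\epsilon+(240\kappa\sigma+\theta)\eta\le C_0k^2\max\{\psi,0\}+\epsilon+\eta .$$

The returned point belongs to $K$ and has objective value $\max\{\psi,0\}$. □

Running the algorithm on a contracted copy of $K$ covers the three classes of operators.

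**Theorem 3.2** *Let $K$ be compact and convex, $x\in K$, $0<\rho\le1$ and $\epsilon>0$. Let $F$ be continuously differentiable near $K(x,\rho)$ and monotone on this set. For $d,e\in K-x$ write $f_{d,e}(s):=\langle F(x+sd),e\rangle$. In each of the following cases, one run of Algorithm 1 gives an $(\alpha,\epsilon)$-solution of $P(x)$.*

*(i) If $F$ is a polynomial of degree at most $k$, then*
$$\alpha=C_0\max\{k^2,1/\rho\}.$$

*(ii) If every $f_{d,e}$ extends holomorphically to the disc $|s|<\rho$, with modulus at most $M$, and $\epsilon\le M$, then*
$$\alpha=\frac{2C_0}{\rho}\,\lceil\log_2(2M/\epsilon)\rceil^2 .$$

*(iii) If $p\ge1$ and every $f_{d,e}$ is of class $C^p$ on $[-\rho,\rho]$, with $|f_{d,e}^{(p)}|\le M$ for some $M>0$, then*
$$\alpha=C_0p^2\max\{1/\rho,(2M/\epsilon)^{1/p}\}.$$

**Proof:** For $0<r\le1$ let $K_r:=x+r(K-x)$, and let $h_r$ be the gap function on $K_r$. Monotonicity gives

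$$-\langle F(x+rd),rd\rangle\ge-r\langle F(x+d),d\rangle,$$

so $h(x)\le h_r(x)/r$. Suppose that $r/k^2\le\rho$ and that hypothesis 3 holds on $K_r$ with $\eta\le r\epsilon/2$. By Theorem 3.1, Algorithm 1 on $K_r$ with tolerance $r\epsilon/2$ returns a $(C_0k^2/r,\epsilon)$-solution of the original problem.

On $K_r$, the functions appearing in hypothesis 3 are $s\mapsto rf_{d,e}(rs)$. It remains to choose $r$ and $k$.

(i) Take $r=\min\{1,\rho k^2\}$ and $\eta=0$.

(ii) Take $r=\rho/2$ and $k=\lceil\log_2(2M/\epsilon)\rceil$. By Cauchy's estimate, the $j$-th Taylor coefficient of $rf_{d,e}(rs)$ has modulus at most $rM2^{-j}$. Thus we may take $\eta=rM2^{-k}$.

(iii) Take $k=p$ and $r=\min\{\rho,(\epsilon/(2M))^{1/p}\}$. The Taylor polynomial of degree $p-1$ has error at most $Mr^{p+1}|s|^p$. Thus we may take $\eta=Mr^{p+1}$. □

**Corollary 3.1** *Let $F$ be a polynomial operator of degree at most $k$, monotone on $\mathbb R^n$ and given by its rational coefficients. Let $K$ be a polytope given by rational inequalities, and let $x\in K$ be rational. For $0<\epsilon<1$, a $(C_0k^2,\epsilon)$-solution of $P(x)$ can be computed in time polynomial in the input length, $k$ and $\log(1/\epsilon)$.*

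**Proof:** The operator in (3.1) is monotone and is evaluated with $O(1+\log k)$ evaluations of $F$. Its norm and its Lipschitz constant on $D$ have bounds of polynomial bit length. Apply Theorem 7.2(ii). □

**Remark 3.1** If $\|\nabla F\|\le L$ on $K$, then the operator in (3.1) is $L$-Lipschitz. By Theorem 7.2(i), Algorithm 1 then needs one Jacobian and

$$O\big((1+\log k)(1+L^2(\operatorname{diam}K)^4/\epsilon^2)\big)$$

evaluations of $F$, whatever the dimension. All evaluations take place in $K$. Monotonicity outside $K$ is used only in the analysis.

## 4 OPTIMALITY OF THE APPROXIMATION FACTORS

We will construct a monotone polynomial operator in the plane for which $q$ is small on two rays and large between them. We first need two polynomials in one variable.

**Lemma 4.1** *Let $m\ge3$ be odd, $L:=m^2$ and $T(s):=T_m(1-2s/L)$. There are polynomials $V$ and $\omega$ with rational coefficients, of degrees at most $5m-5$ and $4m$, such that:*

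*(i) $V(0)=1$, and $|V(s)|+|V'(s)|\le C(1+s)^{-5}$ on $[0,L]$;*

*(ii) $\omega\ge0$ and $\omega''(s)\ge(1+|s|)^{-4}$ on $\mathbb R$, and $\omega+|\omega'|\le C$ on $[0,L]$;*

*(iii) $|T|\le C(1+\omega)$ on $\mathbb R$.*

**Proof:** We have $T(L-s)=-T(s)$, and $|T|\le1$, $|T'|\le2$ on $[0,L]$. Moreover

$$T(s)=\prod_{i=1}^m(1-s/r_i),\qquad r_i=L\sin^2\frac{(2i-1)\pi}{4m}.$$

Here $\sum_i1/r_i=-T'(0)=2$, $r_1\le1$ and $r_2\le6$. Hence $A:=T(-1)$ lies in $[3,8]$, and

$$T(s)\ge\tfrac16(1+|s|)^2,\qquad T(s-1)\le A\,T(s),\qquad s\le0.\tag{4.1}$$

Consider the polynomial of degree $m-1$

$$P(s):=\frac{A-T(s)}{(A-1)(1+s)}.$$

We have $P(0)=1$. On $[0,L]$ we have $1\le(1+s)P\le2$ and $(1+s)|P'|\le3$. Thus $V:=P^5$ fulfils (i).

For $s\ge0$ we have $T(s)\le1$, so $P(s)\ge1/(1+s)$. For $s\le0$ write $T(s)=\sum_jc_j|s|^j$, with $c_j\ge0$. Then

$$P(s)=\frac{\sum_{j\ge1}c_j(1+|s|+\dots+|s|^{j-1})}{\sum_{j\ge1}c_j}\ge1 .$$

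For $s\le0$, the definition of $P$ now gives $T\le8(1+|s|)P$. Squaring and using (4.1), we get

$$T(s)\le CP(s)^2\le CP(s)^4,\qquad s\le0.\tag{4.2}$$

Define

$$\omega_0(s):=\int_s^L(t-s)P(t)^4\,dt,\qquad\omega(s):=\omega_0(s)+\omega_0(L-s).$$

Then $\omega_0''=P^4$ and $\omega_0(L)=\omega_0'(L)=0$, so $\omega_0\ge0$. The bounds on $P$ give (ii).

For $s\le-1$, restrict the integral to $[s,s+1]$. As $T$ is decreasing on $(-\infty,0]$, (4.2) and (4.1) give $\omega_0(s)\ge cT(s+1)\ge cT(s)/8$. On $[-1,L]$ we have $|T|\le8$. The range $s\ge L$ follows by symmetry, which proves (iii). □

**Lemma 4.2** *There is an absolute integer $C_1\ge2$ with the following property. For every $k\ge492$ there is a polynomial operator $\Gamma$ of degree at most $k$, with rational coefficients and monotone on $\mathbb R^2$, such that $\Gamma(0)=0$ and, for $y=(a,b)\in[0,1]^2$,*

$$\|\Gamma(y)\|\le C_1,\qquad\langle\Gamma(y),y\rangle\ge\tfrac12\min\{a,b\}^2-C_1k^{-4},\tag{4.3}$$

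$$\langle\Gamma(y),y\rangle\le C_1k^{-2}\quad\text{if }ab=0.\tag{4.4}$$

**Proof:** Let $m$ be the largest odd integer with $164m\le k$, and use Lemma 4.1. We work first on the square $Q:=[0,L]^2$, and rescale at the end.

*An almost monotone operator.* Define the following polynomials in $(a,b)$:

$$w:=\frac{a+b}2,\qquad z:=\frac{a-b}2,\qquad\xi:=z\,\frac{1-V(w)}w,\qquad\chi:=1-\xi^2 .$$

A dot will denote the derivative in a direction $v\in\mathbb R^2$. Define the operator $U$ by

$$\langle U,v\rangle:=w\chi^2\dot w+\tfrac43\xi^3(w\dot z-z\dot w).$$

Differentiating in the direction $v$ and using $\dot\chi=-2\xi\dot\xi$, we find

$$\langle\nabla U\,v,v\rangle=(\chi\dot w+w\dot\chi)^2+E_v,\qquad E_v:=4\xi^2\dot\xi\,(w\dot z-z\dot w-w^2\dot\xi).$$

Differentiation of $w\xi=z(1-V)$ gives

$$w\dot\xi=(1-V)\dot z-(\xi+zV')\dot w,$$

$$w\dot z-z\dot w-w^2\dot\xi=V\,(w\dot z-z\dot w)+wzV'\dot w .$$

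Let $\|v\|=1$. On $Q$ we have $|z|\le w\le L$. By Lemma 4.1(i), $\xi$ and $w\dot\xi$ are bounded there by $C$, and the last displayed expression is bounded by $Cw(1+w)^{-4}$. Therefore $|E_v|\le C(1+w)^{-4}$ on $Q$. It follows that the polynomial $(1+a^2+b^2)^2E_v$, whose degree is at most $20m$, is bounded by $C$ on $Q$.

*Correction to global monotonicity.* Put $\Omega:=1+\omega(a)+\omega(b)$. Recall that $T_{20m}=T_{20}\circ T_m$ and that $|T_{20}(t)|\le(2|t|)^{20}$ for $|t|\ge1$. Applying Theorem 7.1 in each variable, and then Lemma 4.1(iii), we obtain

$$|E_v|\le C\,\Omega^{40}(1+a^2+b^2)^{-2}\quad\text{on }\mathbb R^2 .$$

By Lemma 4.1(ii), the polynomial $\Psi:=\Omega^{41}$ satisfies

$$\langle\nabla^2\Psi\,v,v\rangle\ge41\,\Omega^{40}\min\{\omega''(a),\omega''(b)\}\ge\Omega^{40}(1+a^2+b^2)^{-2}.$$

Hence, for a sufficiently large absolute integer $C'$, the operator

$$\tilde U:=U+C'\big(\nabla\Psi-\nabla\Psi(0)\big)$$

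is monotone on $\mathbb R^2$. It vanishes at $0$ and has degree at most $164m$.

*Estimates on the square.* For $y=(a,b)\in Q\setminus\{0\}$ we have $\|U(y)\|\le CL$ and

$$\langle U(y),y\rangle=(w\chi)^2,\qquad w\chi=\frac{ab}w+\frac{z^2}wV(2-V).$$

The last term is bounded by $C$, and $ab/w\ge\min\{a,b\}$. Thus $\langle U(y),y\rangle\ge\frac12\min\{a,b\}^2-C$, while $\langle U(y),y\rangle\le C$ if $ab=0$.

The function $\Psi$ is convex and $\|\nabla\Psi\|\le C$ on $Q$. So the correction adds to $\langle U(y),y\rangle$ a quantity between $0$ and $CL$. Since $L\ge ck^2$, the operator $\Gamma(y):=\tilde U(Ly)/L$ has the required properties. □

**Remark 4.1** The order $k^2$ of the dilation in (2.9) is optimal, with no complexity assumption. Take $F=\Gamma$, $x=0$ and $e=(\frac12,\frac12)$. By (4.4), every convex minorant of $q$ is at most $C_1k^{-2}$ at $e$. By (4.3), $\lambda' q(e/\lambda')\ge1/(8\lambda')-C_1\lambda' k^{-4}$ for every $\lambda'\ge1$. Hence (2.9) can hold with $\lambda'$ in place of $\lambda$ only if $\lambda'\ge ck^2$.

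**Theorem 4.1** *There is an absolute constant $c>0$ such that the following problems are NP-hard. In both, $K$ is a rational polytope, $x=0\in K$, and $F$ is a polynomial operator with rational coefficients that is monotone on $\mathbb R^n$.*

*(i) For any fixed, sufficiently large $k$: compute a $(ck^2,k^{-2})$-solution of $P(x)$, when $F$ has degree at most $k$.*

*(ii) For any fixed, sufficiently small $\epsilon>0$: compute a $(c\log^2(1/\epsilon),\epsilon)$-solution of $P(x)$, when the assumption of Theorem 3.2(ii) holds with $M=\rho=1$.*

**Proof:** (i) Take a graph on $3\ell$ vertices as in Theorem 7.3. Let $K$ be the set of points $y=((a_i,b_i)_{i\le3\ell},\tau)$ such that

$$0\le\tau\le1,\qquad a_i,b_i\ge0,\qquad a_i+b_i=\tau,\qquad\sum_ia_i\ge\ell\tau,$$

and $a_i+a_j\le\tau$ for every edge $ij$. Define

$$F(y):=\Big(\big(\tfrac1{3\ell}\Gamma(a_i,b_i)\big)_{i\le3\ell},\ -2C_1k^{-2}\Big).$$

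This operator is monotone on the whole space. The objective of $P(0)$ is

$$2C_1k^{-2}\tau-\frac1{3\ell}\sum_i\langle\Gamma(a_i,b_i),(a_i,b_i)\rangle .$$

Suppose that the graph has an independent set of size $\ell$. Take $\tau=1$ and let $(a_i)$ be its indicator vector. Then (4.4) gives $h(0)\ge C_1k^{-2}$.

Suppose instead that every independent set has size at most $(1-\delta)\ell$. For $y\in K$ the set $\{i:a_i>\tau/2\}$ is independent, so

$$\ell\tau\le\sum_ia_i\le(1-\delta)\ell\tau+\sum_i\min\{a_i,b_i\}.$$

Consequently

$$\frac1{3\ell}\sum_i\min\{a_i,b_i\}\ge\frac{\delta\tau}3,\qquad\frac1{3\ell}\sum_i\min\{a_i,b_i\}^2\ge\frac{\delta^2\tau^2}9.\tag{4.5}$$

By (4.3),

$$h(0)\le\max_{\tau}\Big[\frac{2C_1\tau}{k^2}-\frac{\delta^2\tau^2}{18}\Big]+\frac{C_1}{k^4}\le\frac{C_2}{k^4},$$

where $C_2$ is absolute.

In the first case, a $(ck^2,k^{-2})$-solution has objective value at least $1/(ck^4)$. If $c<1/C_2$, its value distinguishes the two cases.

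(ii) For the preceding instance, $f_{d,e}$ is a polynomial of degree at most $k$, bounded by $C$ on $[0,1]$. By Theorem 7.1 it is bounded by $C_37^k$ on the complex unit disc, for an absolute integer $C_3$. Divide $F$ by $C_37^k$, and choose the largest $k$ with $k^{-2}/(C_37^k)\ge\epsilon$. This $k$ is of order $\log(1/\epsilon)$, so the claim follows from (i). □

The proof also shows that it is NP-hard to estimate the number $h(x)$ within a factor $ck^2$.

**Remark 4.2** Monotonicity on $K$ alone permits no constant factor, even in degree two, unless P = NP. In the reduction, use

$$\Gamma(a,b):=(2ab-b^2,\ 2ab-a^2),$$

and let the last component of $F$ be a constant $-\mu<0$. The symmetric part of $\nabla\Gamma$ is $\operatorname{diag}(2b,2a)$, so $F$ is monotone on $K$. Also $\langle\Gamma(a,b),(a,b)\rangle=ab(a+b)$. In the first case $h(0)=\mu$. In the second, (4.5) gives

$$h(0)\le\max_{\tau\ge0}\,[\mu\tau-\delta^2\tau^3/9]\le3\mu^{3/2}/\delta .$$

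The ratio of these values is unbounded as $\mu\to0$.

**Remark 4.3** For pseudomonotone operators, a factor exponential in the degree is already NP-hard. Let $k$ be even, keep the same $K$, and let all components of $F$ vanish except the last, which we take to be

$$-2^{-k}-\Big(\frac1{3\ell}\sum_i(a_i-b_i)^2\Big)^{k/2}.$$

This operator is a positive function times a constant vector, so it is pseudomonotone on the whole space. In the first case $h(0)\ge1$. In the second, the inequality $(a_i-b_i)^2\le\tau(\tau-2\min\{a_i,b_i\})$ and (4.5) give $h(0)\le2^{-k}+(1-2\delta/3)^{k/2}$.

For $C^p$ operators we use the hidden-direction technique of oracle complexity (Nemirovski et al (1983)). A query returns $F$ and all its derivatives at a chosen point of $\mathbb R^n$.

**Theorem 4.2** *For every integer $p\ge1$ there is $c_p>0$ with the following property. Let $0<\epsilon\le c_p$, $n\ge2$, let $K$ be the unit ball and $x=0$. Consider the $C^\infty$ monotone operators on $\mathbb R^n$ whose derivatives of orders $1,\dots,p$ have norm at most $1$. Suppose that a randomized algorithm makes at most $\nu$ queries and, for each such operator, returns a $(c_p\epsilon^{-1/p},\epsilon)$-solution of $P(x)$ with probability at least $1/2$. Then*

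$$\nu+1\ge\tfrac12\exp\big(\tfrac12(n-1)\epsilon^{2/p}\big).$$

**Proof:** Fix a smooth function $\beta$ that vanishes on $(-\infty,0]$, with $0\le\beta'\le1$ and $\beta'=1$ on $[1,\infty)$. Then $\beta(s)\ge s-1$. Write $y=(z,t)\in\mathbb R^{n-1}\times\mathbb R$. For a unit vector $u\in\mathbb R^{n-1}$ and $0<r\le1/2$, put

$$b_u(z):=\frac r{1+r}\,\beta\Big(\frac{\langle u,z\rangle}r-\sqrt{1+\|z\|^2}\Big),$$

$$F_u(z,t):=\gamma r^{p-1}\big(z,\ t-8r-2b_u(z)\big).$$

Since $\|\nabla b_u\|\le1$, the operator $F_u$ is monotone. The $j$-th derivative of $b_u$ has norm $O(r^{1-j})$, with a constant depending only on $j$. So $F_u$ belongs to the class for a suitable $\gamma\in(0,1]$ depending only on $p$.

Choose $r$ by $\gamma r^p=2\epsilon$. Then $r\ge\epsilon^{1/p}$. If $c_p$ is small enough, we also have $r\le1/2$ and $c_p\epsilon^{-1/p}<1/(32r)$.

The objective of $P(0)$ is

$$\gamma r^{p-1}\big(8rt+2t\,b_u(z)-\|z\|^2-t^2\big).$$

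Since $b_u(u/2)\ge\frac12-3r$, its value at $(u/2,1/2)$ is at least $2\epsilon$. Wherever $b_u(z)=0$, its value is at most $16\gamma r^{p+1}=32r\epsilon$. Hence a successful output must have $b_u(z)\ne0$.

The function $b_u$ vanishes near every $z$ with $\langle u,z\rangle\le r\|z\|$. Fix the random choices of the algorithm and run it with $b_u$ replaced by $0$. If all its queries and its output satisfy $\langle u,z\rangle\le r\|z\|$, then it behaves identically on $F_u$, and fails. For $u$ uniform on the sphere, Theorem 7.4 therefore bounds the probability of success by $(\nu+1)\exp(-(n-1)r^2/2)$. □

For the same class, Theorem 3.2(iii) and Remark 3.1 achieve a factor of order $\epsilon^{-1/p}$ with a number of queries that is polynomial in $1/\epsilon$ and independent of $n$.

## 5 SOME APPLICATIONS AND EXTENSIONS

Let $X\subseteq K$ be a nonempty compact convex set of additional constraints, which may exclude every solution of VI. The point of $X$ that is closest to equilibrium, in the sense of Minty, solves

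$$\min\ h(x)\quad\text{s.t.}\quad x\in X.\tag{5.1}$$

This problem is convex, but an exact subgradient of $h$ is obtained from a global solution of $P(x)$. Algorithm 1 can take the place of that solution. Let $M,\Delta>0$ satisfy $\|F\|\le M$ on $K$ and $\operatorname{diam}X\le\Delta$.

**Algorithm 2.**

**Step 1.** Choose $x_1\in X$, $\epsilon>0$ and a number $\nu$ of iterations.

**Step 2.** For $i=1,\dots,\nu$, let $y_i$ be the output of Algorithm 1 at $x_i$, and let $x_{i+1}$ be the projection on $X$ of $x_i-tF(y_i)$, where $t:=\Delta/(M\sqrt\nu)$.

**Step 3.** Return the point $\bar x=x_i$, $i\le\nu$, for which $\langle F(y_i),x_i-y_i\rangle$ is smallest.

**Theorem 5.1** *Let $F$ be a polynomial operator of degree at most $k$, monotone on $\mathbb R^n$. Then*

$$h(\bar x)\le C_0k^2\Big(\min_{x\in X}h(x)+\frac{M\Delta}{\sqrt\nu}\Big)+\epsilon .$$

**Proof:** Let $x^*$ solve (5.1). Nonexpansiveness of the projection gives

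$$2t\langle F(y_i),x_i-x^*\rangle\le\|x_i-x^*\|^2-\|x_{i+1}-x^*\|^2+t^2M^2 .$$

Summing over $i$, we find an index with $\langle F(y_i),x_i-x^*\rangle\le M\Delta/\sqrt\nu$. Since $\langle F(y_i),x^*-y_i\rangle\le h(x^*)$, the value selected in Step 3 is at most $h(x^*)+M\Delta/\sqrt\nu$. Theorem 3.1 completes the proof. □

The quadratically regularized gap functions of Mastroeni (2005) are also covered. If $A$ is positive semidefinite, then

$$\langle F(y),x-y\rangle-\tfrac12\langle A(x-y),x-y\rangle=\langle F(y)+\tfrac12A(y-x),\,x-y\rangle .$$

For fixed $x$, the operator on the right is monotone and polynomial whenever $F$ is. Thus these gap functions can be estimated within the factor of Theorem 3.2(i), without a quasi-concavity hypothesis.

Finally, $F$ may be replaced by $F-v$ for a constant vector $v$. This gives the same estimates for the least $\epsilon$ such that $v$ belongs to the $\epsilon$-enlargement of $F|_K$ at $x$, in the sense of Burachik et al (1997).

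## 6 CONCLUDING REMARKS

For polynomial operators that are monotone on the whole space, the concavity usually assumed for the Minty subproblem holds automatically up to a dilation of order $k^2$. The same order is the threshold between polynomial-time approximation and NP-hardness. The operator $B$ requires only values of $F$ and a single Jacobian, which is why the method extends to analytic and smooth operators.

The results concern orders of magnitude, and the constant $C_0$ is far too large for numerical use. Algorithm 1 solves an auxiliary variational inequality, so its purpose is to evaluate $h$ and to treat problems such as (5.1); it does not accelerate the solution of VI. Mastroeni posed his question on the two classes of gap functions under pseudomonotonicity. Theorem 2.1 answers it for monotone polynomial operators, and Remark 4.3 shows that the computational picture changes in the pseudomonotone case.

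## 7 APPENDIX

We collect the known results used in the proofs.

**Theorem 7.1** (Chebyshev, Bernstein; see Rivlin (1990), DeVore et al (1993)) *Let $\pi$ be a real polynomial of degree at most $m$, with $|\pi|\le1$ on $[-1,1]$. Then $|\pi(t)|\le|T_m(t)|$ for real $|t|\ge1$. For complex $\zeta$,*
$$|\pi(\zeta)|\le\big(|\zeta|+\sqrt{|\zeta|^2+1}\big)^m .$$

**Theorem 7.2** *Let $\Phi$ be monotone and $L$-Lipschitz on a compact convex set $D$ of diameter $\Delta$. Consider the problem of finding $d\in D$ with $\langle\Phi(d),e-d\rangle\ge-\epsilon$ for all $e\in D$.*

*(i)* (Monteiro et al (2010), Dang et al (2015)) *The extragradient method solves it with $O(1+L^2\Delta^4/\epsilon^2)$ evaluations of $\Phi$ and projections on $D$.*

*(ii)* (Nemirovski et al (2010); Anagnostides et al (2025), Theorem 1.5, applied in the affine hull of $D$) *Suppose that $D$ is a rational polytope, that $\|\Phi\|\le M$, and that $\Phi$ can be evaluated in polynomial time at rational points. Then the problem can be solved in time polynomial in the input length and in the bit lengths of $L$, $M$ and $\epsilon$.*

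The next statement is the PCP theorem, combined with the standard reduction from 3-SAT to the independent set problem.

**Theorem 7.3** (Arora et al (1998)) *There is an absolute constant $\delta\in(0,1)$ for which it is NP-hard to distinguish graphs on $3\ell$ vertices that have an independent set of size $\ell$ from those whose independent sets all have size at most $(1-\delta)\ell$.*

**Theorem 7.4** (Ball (1997), Lemma 2.2) *Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^m$, let $z\in\mathbb R^m$ and $0<r<1$. The probability that $\langle u,z\rangle>r\|z\|$ is at most $\exp(-mr^2/2)$.*

## References

Anagnostides I., Farina G., Sandholm T. and Zhang B.H. (2025), A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

Arora S., Lund C., Motwani R., Sudan M. and Szegedy M. (1998), Proof verification and the hardness of approximation problems, *Journal of the ACM*, Vol. 45, pp. 501-555.

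Ball K. (1997), An elementary introduction to modern convex geometry, in *"Flavors of Geometry"*, S. Levy (Ed.), Cambridge University Press, pp. 1-58.

Brezis H., Browder F.E. (1975), Nonlinear integral equations and systems of Hammerstein type, *Advances in Mathematics*, Vol. 18, pp. 115-147.

Burachik R.S., Iusem A.N. and Svaiter B.F. (1997), Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Analysis*, Vol. 5, pp. 159-180.

Dang C.D., Lan G. (2015), On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Computational Optimization and Applications*, Vol. 60, pp. 277-310.

DeVore R.A., Lorentz G.G. (1993), *Constructive Approximation*, Springer, Berlin.

Filmus Y., Ward J. (2014), Monotone submodular maximization over a matroid via non-oblivious local search, *SIAM Journal on Computing*, Vol. 43, pp. 514-542.

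Fitzpatrick S. (1988), Representing monotone operators by convex functions, *Proceedings of the Centre for Mathematical Analysis, Australian National University*, Vol. 20, pp. 59-65.

Fukushima M. (1992), Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, Vol. 53, pp. 99-110.

Greenberg E., Loizou N. (2026), Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities, arXiv:2610.16886.

Juditsky A., Nemirovski A. (2022), On well-structured convex-concave saddle point problems and variational inequalities with monotone operators, *Optimization Methods and Software*, Vol. 37, pp. 1567-1602.

Mastroeni G. (2005), Gap functions and descent methods for Minty variational inequality, in *"Optimization and Control with Applications"*, L. Qi, K. Teo, X. Yang (Eds.).

Minty G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal*, Vol. 29, pp. 341-346.

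Monteiro R.D.C., Svaiter B.F. (2010), On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM Journal on Optimization*, Vol. 20, pp. 2755-2787.

Nemirovski A. (2004), Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization*, Vol. 15, pp. 229-251.

Nemirovski A., Onn S. and Rothblum U.G. (2010), Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, Vol. 35, pp. 52-78.

Nemirovski A., Yudin D. (1983), *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York.

Rivlin T.J. (1990), *Chebyshev Polynomials*, second edition, John Wiley, New York.

Zhu D.L., Marcotte P. (1994), An extended descent framework for variational inequalities, *Journal of Optimization Theory and Applications*, Vol. 80, pp. 349-366.
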